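\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\sN}{\mathsf{N}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathsf{Reg}(\mathsf{T})}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\title{A Short Proof of Optimal Regret for\\ Latent Bandits with Cluster Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

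\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem in which $\sN$ users, arriving uniformly at random, choose among $\sM$ arms and fall into a constant number of hidden clusters with common mean rewards. Pal, Suggala, Shanmugam and Jain used matrix completion to show that an efficient algorithm attains regret $\tO(\sqrt{(\sM+\sN)\sT})$ over $\sT$ rounds. We give an elementary proof, about one page long, by way of a simpler algorithm. In SHORTLIST, each user runs a single copy of UCB on a few private arms and a shared list. Listed arms receive a small bonus, and any arm that is chosen while its confidence interval is narrow joins the list. The inequality that defines the UCB choice then shows that the list is good, that it is short, and that every user competes with it. The proof needs no incoherence or other spectral condition, and the leading term of the bound is proportional to the noise level. A small change handles clusters of arbitrary sizes.
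\end{abstract}

\section{INTRODUCTION}

A recommender that learns from bandit feedback can rarely afford to try every item on every user. It has to rely on users resembling one another, although it is not told which ones do. The multi-armed bandit with latent clusters (MAB-LC) of \citet{maillard} is a basic model of this situation. It has $\sN$ users, $\sM$ arms and $\sT$ rounds, and the users form $\sC$ hidden clusters within which the mean rewards agree.

Two benchmarks indicate what to expect. Users who learn separately incur regret of order $\sqrt{\sM\sN\sT}$. Users who collaborate must still try every arm in every cluster, and must each find out which cluster's best arm suits them. This suggests the rate $\sqrt{\sC(\sM+\sN)\sT}$. The main theorem of \citet[Theorem~1]{pal} attains it efficiently for $\sC=O(1)$ clusters of comparable size. Their bound is
\begin{equation}\label{eq:pal}
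\tO\Big(\sigma\sqrt{\mu^3\sT(\sM+\sN)}+\sigma\sqrt{\sN\sT}\Big),
\end{equation}
where $\sigma$ is the noise level and $\mu\ge1$ is an incoherence parameter. Their algorithm, LATTICE, repeatedly completes sub-matrices of the reward matrix, splits the users along the components of a graph, and eliminates arms. Its analysis rests on the entrywise completion theory of \citet{chen}.

In this paper we prove the guarantee with a different algorithm, SHORTLIST, which is UCB with two added rules. (a) \textbf{(bonus)} A user chooses among its own random sample of arms and a shared list, and listed arms get a bonus of $3\epsilon$. (b) \textbf{(posting)} An arm chosen with confidence width at most $\epsilon$ is put on the list. Once every user has made such a choice, $\epsilon$ is halved.

The analysis is just as brief. At each halving, the list is within $10\epsilon$ of optimal for every cluster, where $\epsilon$ is the new value. A new arm must overcome the bonus, so it improves the list by $\epsilon$ for the cluster that posts it. Hence a cluster posts at most ten arms between halvings, and every user faces a bandit with few arms.

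The result, Theorem~\ref{thm:main}, drops all the spectral assumptions of \citet{pal} and the factor $\mu^{3/2}$. It also displays a start-up cost $\tO(\|\bP\|_\infty(\sM+\sN))$, where $\bP$ is the matrix of mean rewards. This cost is suppressed in \eqref{eq:pal}, but no algorithm avoids it (Proposition~\ref{prop:lower}). What we reprove is the regret guarantee for an efficient algorithm. We do not analyze LATTICE itself.

\subsection{Other Related Work}

\noindent\textbf{Context-Lumpable Bandits.}
Two proofs without matrix completion are known. \citet{lee} obtain regret $\tO(\sqrt{\sC^3(\sM+\sN)\sT})$ by alternating data collection, tests that split groups of users, and arm elimination. \citet{lu}, the work closest to ours, obtain the optimal $\tO(\sqrt{\sC(\sM+\sN)\sT})$. Each of their phases estimates a baseline policy, explores random arms with early stopping, selects candidates by testing the best recorded arm on all users and deleting records, updates the policy, and then exploits it. Their analysis for uniform arrivals uses seven lemmas. Both papers fix the noise level at one. Both allow non-uniform arrivals, which we do not treat.

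The idea of replacing clustering by a small shared set of candidate arms comes from the PAC algorithm of \citet{lee} and from \citet{lu}, and the optimal dependence on $\sC$ is due to the latter. Our contribution is that rules (a) and (b) make UCB build such a set by itself. There is no baseline, stopping test, selection procedure or exploitation stage to analyze, and the estimates of different users are never compared.

\medskip
\noindent\textbf{Multi-Agent Bandits.}
Running UCB on a few private arms together with recommended ones goes back to \citet{sankararaman} and \citet{chawla20}. \citet{chawla23} apply it to agents in unknown groups, and suggest random private sets of essentially the size we use. Their recommendations spread by gossip, and their bounds depend on the reward gaps.

\medskip
\noindent\textbf{Combinatorial Methods.}
For noiseless binary preferences, \citet{awerbuch} showed that random probes and shared recommendations can replace spectral methods. Accepting only improvements of size $\epsilon$, and halving $\epsilon$ when none is left, is the scaling technique familiar from network flows \citep{edmonds}.

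\section{PROBLEM FORMULATION}\label{sec:problem}

\noindent\textbf{Notations:} Let $[n]=\{1,\dots,n\}$, let $\one[\cdot]$ be an indicator, and let $\|\bP\|_\infty$ be the largest absolute entry of $\bP$. Logarithms are natural, and $\tO$ omits powers of
\[
\iota=\lceil\log(2\sM\sN\sT^2)\rceil .
\]
Note that $2^{\iota}\ge\sT$.

In round $t\in[\sT]$, a user $u(t)$ is drawn uniformly from $[\sN]$, independently of the past. The algorithm sees $u(t)$, chooses an arm $\rho(t)\in[\sM]$, and observes $\bP_{u(t)\rho(t)}+\eta^{(t)}$. The matrix $\bP\in\mathbb{R}^{\sN\times\sM}$ is unknown. The noise variables are i.i.d., centered, and sub-Gaussian with variance proxy at most $\sigma^2>0$. With $\bP_u^\star=\max_a\bP_{ua}$, the regret is
\[
\Reg=\mathbb{E}\sum_{t\in[\sT]}\big(\bP^\star_{u(t)}-\bP_{u(t)\rho(t)}\big).
\]
We are given a number $\sB>0$ with $\bP_{ua}-\bP_{ub}\le\sB$ for all $u,a,b$. One can take $\sB=2\|\bP\|_\infty$. (LATTICE is also tuned with $\|\bP\|_\infty$.)

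\medskip
\noindent\textbf{Cluster Structure ($\mathsf{CS}$).} The users are partitioned into $\sC$ unknown nonempty clusters, and users in one cluster have equal rows in $\bP$. Any two cluster sizes have ratio at most $\tau$. In particular, every cluster has at least $\sN/(\sC\tau)$ users.

\section{PRELIMINARIES}\label{sec:prelim}

At any moment, let $n_{ua}$ be the number of times user $u$ has pulled arm $a$, and let $\widehat{\bP}_{ua}$ be the average reward of those pulls. Define the usual width and upper confidence bound \citep{auer} by
\[
w(n)=\sigma\sqrt{2\iota/n},\qquad \mathsf{UCB}_{ua}=\widehat{\bP}_{ua}+w(n_{ua}),
\]
both being $+\infty$ for a count of zero. Each user $u$ also has a \emph{private set} $\cS_u$, formed by
\[
s=\lceil \sC\tau\sM\iota/\sN\rceil
\]
independent uniform draws from $[\sM]$. The following lemma consists of three union bounds and contains all the probability needed for Theorem~\ref{thm:main}.

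\begin{lemma}\label{lem:events}
Each of the following events fails with probability at most $1/\sT$.
\begin{itemize}[noitemsep]
\item[$\cE_1$:] At all times, $|\widehat{\bP}_{ua}-\bP_{ua}|\le w(n_{ua})$ for all $u,a$ with $n_{ua}\ge1$.
\item[$\cE_2$:] Every user arrives at least once in every $\sN\iota$ consecutive rounds.
\item[$\cE_3$:] Every cluster has a user whose private set contains an optimal arm of that cluster.
\end{itemize}
\end{lemma}

\section{SHORTLIST ALGORITHM FOR $\mathsf{CS}$}\label{sec:main}

\subsection{Algorithm and Proof Overview}

\begin{algorithm}[ht]
\caption{SHORTLIST}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\sN,\sM,\sC,\sT,\tau,\sigma,\sB$. Write $\epsilon_\ell=2^{-\ell}\sB$.
\STATE Draw the private sets. Set the list $\cL=\{1\}$ and the phase $\ell=1$. All users are unmarked.
\FOR{$t=1,\dots,\sT$}
\STATE For $u=u(t)$, choose an arm $a\in\cS_u\cup\cL$ maximizing $\mathsf{UCB}_{ua}+3\epsilon_\ell\one[a\in\cL]$.
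\STATE If $w(n_{ua})\le\epsilon_\ell$, mark $u$ and set $\cL\leftarrow\cL\cup\{a\}$.
\STATE Pull $a$, and update $n_{ua}$ and $\widehat{\bP}_{ua}$.
\STATE If all users are marked and $\ell<\iota$, erase the marks and set $\ell\leftarrow\ell+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has no subroutines and never resets its statistics. Call a round \emph{confident} if the test in Line~4 succeeds. The \emph{value of the list} to user $u$ is
\[
v_u=\max_{b\in\cL}\bP_{ub}.
\]
It never decreases, and it is the same for all users of a cluster. Quantities attached to a round are evaluated at Line~3.

On $\cE_1$, every $\mathsf{UCB}_{ub}$ lies between $\bP_{ub}$ and $\bP_{ub}+2w(n_{ub})$. So when $u$ chooses $a$ in phase $\ell$,
\begin{equation}\label{eq:key}
\bP_{ub}+3\epsilon_\ell\one[b\in\cL]\ \le\ \bP_{ua}+2w(n_{ua})+3\epsilon_\ell\one[a\in\cL]
\qquad\text{for all }b\in\cS_u\cup\cL .
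\end{equation}
We use this inequality three times. With $b\in\cS_u$ in a confident round, it shows that the list is nearly as good as the private set. With $b\in\cL$ in a round that adds a new arm, it shows that the list improves. With $b\in\cL$ in an arbitrary round, it shows that the user earns nearly $v_u$.

\subsection{Theoretical Guarantees}

The first two uses show that the list is good and short.

\begin{lemma}\label{lem:list}
On $\cE_1$, the following hold for every phase $\ell$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item From the start of the phase, $\max_{b\in\cS_u}\bP_{ub}\le v_u+10\epsilon_\ell$ for every user $u$.
\item The users of any one cluster add at most $10$ new arms to $\cL$ during the phase.
\end{enumerate}
\end{lemma}

The third use bounds the loss against the benchmark in part (a).

\begin{lemma}\label{lem:phase}
Suppose that $\cE_1$ and $\cE_2$ hold, that phase $\ell$ has $m_\ell$ rounds, and that $|\cS_u\cup\cL|\le\sK$ for all $u$ throughout the phase. Then
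\begin{gather}
m_\ell\le4\iota\sN\sK\max\{1,\sigma^2\iota/\epsilon_\ell^2\}\qquad\text{if }\ell<\iota,\label{eq:length}\\
\sum_{t\text{ in phase }\ell}\big(v_{u(t)}+10\epsilon_\ell-\bP_{u(t)\rho(t)}\big)\le26\,\sigma\iota\sqrt{\sN\sK m_\ell}+21\,\iota\sB\sN\sK .\label{eq:phase}
\end{gather}
\end{lemma}

Summing over the phases gives the main theorem. The complete proofs are in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
For every MAB-LC instance with structure $\mathsf{CS}$, Algorithm~\ref{alg} satisfies
\[
\Reg\le 91\,\sigma\iota^2\sqrt{\sC(\tau\sM+\sN)\sT}+255\,\iota^3\sB\sC(\tau\sM+\sN).
\]
\end{thm}

Since also $\Reg\le\sB\sT$, taking $\sB=2\|\bP\|_\infty$ gives the following.

\begin{coro}[Main theorem of \citealp{pal}]\label{cor:pal}
If $\sC,\tau=O(1)$, then
\[
\Reg=\tO\Big(\sigma\sqrt{(\sM+\sN)\sT}+\|\bP\|_\infty\min\{\sT,\sM+\sN\}\Big).
\]
\end{coro}

The first term is bounded by \eqref{eq:pal} because $\mu\ge1$. It absorbs the second term for every $\sT$ if $\|\bP\|_\infty=\tO(\sigma)$, because $\min\{x,y\}\le\sqrt{xy}$. At any noise level, it does so once $\sT\ge(\|\bP\|_\infty/\sigma)^2(\sM+\sN)$. In general \eqref{eq:pal} has to be read with the second term added, as Section~\ref{sec:lower} shows. LATTICE pays this cost in its first phase, and it is visible as the first term of \citet[Theorem~2]{pal}.

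\begin{rmk}[Computation]
A round takes one maximum over $\cS_u\cup\cL$. This set never has more than $\sM$ elements, and on $\cE_1$ it has $\tO(\sC+\sC\tau\sM/\sN)$.
\end{rmk}

\begin{rmk}[Unknown $\tau$]
Corollary~\ref{cor:pal} does not require knowing the constant $\tau$. Run the algorithm with $\iota$ in its place. If $\tau\le\iota$, Theorem~\ref{thm:main} applies with an extra logarithmic factor. Otherwise $\sT\le e^\tau=O(1)$, and the regret is $O(\sB)$.
\end{rmk}

\subsubsection{Lower Bounds}\label{sec:lower}

For $\tau=O(1)$, the leading term of Theorem~\ref{thm:main} has the same dependence on $\sC,\sM,\sN,\sT$, up to logarithms, as the lower bound of \citet[Corollary~1]{pal}. The start-up term is needed too, in both $\sM$ and $\sN$, however small $\sigma$ is.

\begin{prop}\label{prop:lower}
Fix $\sigma,\beta>0$ and any algorithm. In each case below there is an instance with $\tau=1$ and $\|\bP\|_\infty=2\beta$ that satisfies Assumption~1 of \citet{pal} with absolute constants and has the stated regret.
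\begin{enumerate}[label=(\alph*),noitemsep]
\item For $\sC=1$, $\sM\ge2$ and any $\sN$: $\ \Reg\ge\frac{\beta}{2}\min\{\sT,\lfloor\sM/2\rfloor\}$.
\item For $\sC=\sM=2$ and even $\sN$: $\ \Reg\ge\frac{3\beta}{16}\min\{\sT,\lfloor\sN/4\rfloor\}$.
\end{enumerate}
\end{prop}

\section{SHORTLIST ALGORITHM FOR UNBALANCED CLUSTERS}\label{sec:unbalanced}

This section is not needed for Theorem~\ref{thm:main}. It shows that the argument stays short without a bound on $\tau$. As in \citet{lu}, take $\sigma=\sB=1$. The only change is that the private sets shrink. Each user draws one sequence of independent uniform arms, and in phase $\ell$ its private set consists of the first
\[
s_\ell=\lceil\lambda\epsilon_\ell/\sN\rceil
\]
terms, where $\lambda=\sqrt{\sC\sM\sT}$. A small cluster is then served only to a coarse accuracy, which is affordable because its users rarely arrive. This trade-off, with a number of sampled arms proportional to $\epsilon_\ell$, is taken from \citet{lu}, who build on \citet{lee}.

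\begin{thm}\label{thm:unbalanced}
For $\sigma=\sB=1$ and arbitrary cluster sizes, Algorithm~\ref{alg} with these private sets satisfies $\Reg=O\big(\iota^3\sqrt{\sC(\sM+\sN)\sT}\big)$.
\end{thm}

This recovers the rate of \citet[Theorem~1]{lu} for a known horizon.

\section{CONCLUSION}

Optimal regret for MAB-LC can be proved from the UCB inequality and a count of improvements. The clusters enter only through the fact that their members give each arm, and hence the list, the same value. We have not addressed the gap-dependent bounds or the relaxed cluster model of \citet{pal}, and it would be interesting to have equally short proofs for them.

\newpage
\appendix

\paragraph{Organization:} Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendices~\ref{app:lower} and~\ref{app:unbalanced} prove the two supplementary results.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

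\begin{proof}[Proof of Lemma~\ref{lem:events}]
We may generate the noise in advance, as one i.i.d.\ sequence for each pair $(u,a)$ whose $n$th term is used at the $n$th pull of that pair \citep[Section~4.6]{ls}. By the sub-Gaussian tail bound, the average of the first $n$ terms exceeds $w(n)$ in absolute value with probability at most $2e^{-nw(n)^2/(2\sigma^2)}=2e^{-\iota}$. So $\cE_1$ fails with probability at most $2\sM\sN\sT e^{-\iota}$.

A given user misses a given window with probability $(1-1/\sN)^{\sN\iota}\le e^{-\iota}$. So $\cE_2$ fails with probability at most $\sN\sT e^{-\iota}$.

The users of a cluster make at least $s\sN/(\sC\tau)\ge\sM\iota$ draws. These all miss a given optimal arm with probability at most $(1-1/\sM)^{\sM\iota}\le e^{-\iota}$. So $\cE_3$ fails with probability at most $\sC e^{-\iota}\le\sN e^{-\iota}$.

All three bounds are at most $1/\sT$ by the choice of $\iota$.
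\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
(a) Suppose that $u$ chooses $a$ in a confident round of phase $j$. By \eqref{eq:key}, every $b\in\cS_u$ has $\bP_{ub}\le\bP_{ua}+5\epsilon_j$. After Line~4 we have $a\in\cL$, so from then on
\begin{equation}\label{eq:marked}
\bP_{ub}\le v_u+5\epsilon_j\qquad\text{for every arm $b$ that was private to $u$ in phase $j$.}
\end{equation}
If $\ell>1$, every user had a confident round in phase $\ell-1$, and $5\epsilon_{\ell-1}=10\epsilon_\ell$. If $\ell=1$, the claim holds because $\sB\le10\epsilon_1$.

(b) Suppose that $u$ adds a new arm $a$ in phase $\ell$. Then $a\in\cS_u\setminus\cL$ and $w(n_{ua})\le\epsilon_\ell$. Taking $b$ in \eqref{eq:key} to be the best listed arm for $u$ gives $\bP_{ua}\ge v_u+\epsilon_\ell$. Now let $v$ be the value of the list to a given cluster at the start of the phase. By induction, the $k$th arm that this cluster adds during the phase has mean at least $v+k\epsilon_\ell$ for the cluster. By (a), this mean is at most $v+10\epsilon_\ell$. Hence $k\le10$.
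\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $n=\lceil2\sigma^2\iota/\epsilon_\ell^2\rceil$. A round is confident unless the chosen pair has $n_{ua}<n$, so each user has at most $\sK n$ rounds in the phase that are not confident. By $\cE_2$, all users are therefore marked within $\sN\iota(\sK n+1)$ rounds. This ends the phase if $\ell<\iota$. Since $\sK n+1\le4\sK\max\{1,\sigma^2\iota/\epsilon_\ell^2\}$, we get \eqref{eq:length}.

Next we claim that
\begin{equation}\label{eq:eps}
\epsilon_\ell m_\ell\le2\sigma\iota\sqrt{\sN\sK m_\ell}+2\iota\sB\sN\sK .
\end{equation}
For $\ell=\iota$, the left side is at most $2^{-\iota}\sB\sT\le\sB$. For $\ell<\iota$, \eqref{eq:length} says that $\epsilon_\ell\sqrt{m_\ell}\le2\sigma\iota\sqrt{\sN\sK}$ or $m_\ell\le4\iota\sN\sK$. Either implies \eqref{eq:eps}, as $\epsilon_\ell\le\sB/2$.

Finally, \eqref{eq:key} with the best listed arm gives $v_u-\bP_{ua}\le2w(n_{ua})$ in every round. Consider a pair $(u,a)$ that is pulled $k$ times in the phase, and bound $v_u-\bP_{ua}$ by $\sB$ at the first of these pulls. The pair then contributes at most $\sB+2\sum_{i=1}^{k-1}w(i)\le\sB+6\sigma\sqrt{\iota k}$. At most $\sN\sK$ pairs are pulled, and their values of $k$ sum to $m_\ell$. By Cauchy--Schwarz,
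\[
\sum_{t\text{ in phase }\ell}\big(v_{u(t)}-\bP_{u(t)\rho(t)}\big)\le6\sigma\sqrt{\iota\sN\sK m_\ell}+\sB\sN\sK .
\]
Adding ten times \eqref{eq:eps} gives \eqref{eq:phase}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:events}, the runs in which one of $\cE_1,\cE_2,\cE_3$ fails contribute at most $(3/\sT)\sB\sT=3\sB$ to the regret. Suppose that all three hold.

There are at most $\iota$ phases, so Lemma~\ref{lem:list}(b) gives $|\cS_u\cup\cL|\le\sK:=s+1+10\sC\iota$ at all times. By the choice of $s$, we have $\sN\sK\le12\iota\sC(\tau\sM+\sN)$.

By $\cE_3$ and Lemma~\ref{lem:list}(a), the inequality $\bP_u^\star\le v_u+10\epsilon_\ell$ holds throughout phase $\ell$ for one user of each cluster. Both sides depend only on the cluster, so it holds for all users. Hence \eqref{eq:phase} bounds the regret of phase $\ell$. Since $\sum_\ell\sqrt{m_\ell}\le\sqrt{\iota\sT}$,
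\[
\Reg\le26\,\sigma\iota^{3/2}\sqrt{\sN\sK\sT}+21\,\iota^2\sB\sN\sK+3\sB .
\]
Substituting the bound on $\sN\sK$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\mathbf{X}\in\mathbb{R}^{\sC\times\sM}$ consist of the distinct rows of $\bP$, and let $\mathbf{V}\in\mathbb{R}^{\sM\times\sC}$ hold its right singular vectors. Assumption~1 of \citet{pal} has three parts. The matrix $\mathbf{X}$ has full rank and bounded condition number. The rows of $\mathbf{V}$ have norm at most $\sqrt{\mu\sC/\sM}$. Any $k\ge\gamma\sC$ rows of $\mathbf{V}$ form a matrix whose least nonzero singular value is at least $\sqrt{\alpha k/\sM}$, where $\gamma=\tO(1)$ and $\alpha\log\sM=\Omega(1)$.

Both constructions use zero noise, which is admissible for every $\sigma>0$. It suffices to bound the average regret over a random instance.

(a) Let $\mathbf{X}$ be the row with $2\beta$ at a uniformly random arm $j$ and $\beta$ elsewhere. The assumption holds with $\mu=4$, $\alpha=1/4$ and $\gamma=1$. All rewards equal $\beta$ until $j$ is pulled, so $j$ is pulled in the first $t$ rounds with probability at most $t/\sM$. Each round $t\le\sM/2$ therefore has expected regret at least $\beta/2$.

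(b) Let $\mathbf{X}=\mathrm{diag}(2\beta,\beta)$, and split the users into two equal clusters uniformly at random. The assumption holds with $\mu=\alpha=\gamma=1$. In a round $t\le\sN/4$, the user is new with probability at least $3/4$. Even given the clusters of all earlier users, a new user lies in each cluster with probability at least $1/4$. The wrong arm costs at least $\beta$, so the round has expected regret at least $3\beta/16$. \qed

\section{Proof of Theorem~\ref{thm:unbalanced}}\label{app:unbalanced}

We may assume $\sT\ge\sC\sN$, since otherwise $\Reg\le\sT\le\sqrt{\sC\sN\sT}$. The private sets are fixed within a phase and only shrink between phases. So \eqref{eq:marked} and Lemmas~\ref{lem:list} and~\ref{lem:phase} hold with the same proofs.

For a user $u$ in a cluster of size $p_u\sN$, put $\delta_u=\sM\iota/(\lambda p_u)$. If $\epsilon_j\ge\delta_u$, the private sets of this cluster for phase $j$ comprise at least $\sM\iota$ draws. Replace $\cE_3$ by the event that, for every cluster and every such $j\in[\iota]$, these draws include an optimal arm of the cluster. The sets are nested, so only the largest such $j$ matters, and the event fails with probability at most $\sC e^{-\iota}\le1/\sT$. Failures of the three events thus contribute at most $3$ to the regret. Suppose that all three hold.

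Fix a user $u$ and a phase $\ell$. Let $j$ be the last phase before $\ell$ with $\epsilon_j\ge\delta_u$, or let $j=0$ if there is none. Throughout phase $\ell$ we have $\bP_u^\star\le v_u+5\epsilon_j$. This is trivial for $j=0$, and otherwise it is \eqref{eq:marked} for a user of the same cluster who held an optimal arm in phase $j$. Also $5\epsilon_j=10\epsilon_{j+1}$, and either $j+1=\ell$ or $\epsilon_{j+1}<\delta_u$. Hence
\[
\bP_u^\star\le v_u+10\epsilon_\ell+10\delta_u .
\]
Since $\mathbb{E}[1/p_{u(t)}]=\sC$, the terms $10\delta_{u(t)}$ contribute at most $10\iota\sC\sM\sT/\lambda=10\iota\lambda$ in expectation.

The rest of the regret of phase $\ell$ is bounded by \eqref{eq:phase} with $\sK=s_\ell+1+10\sC\iota$, for which
\[
\sN\sK\le\lambda\epsilon_\ell+12\iota\sC\sN\le\lambda+12\iota\sqrt{\sC\sN\sT}.
\]
It remains to bound $\sqrt{\sN\sK m_\ell}$. If $\lambda\epsilon_\ell\le\iota\sC\sN$, it is at most $\sqrt{13\iota\sC\sN\sT}$. Otherwise $\sN\sK\le13\lambda\epsilon_\ell$. In that case we use $m_\ell\le4\iota^2\sN\sK/\epsilon_\ell^2$, which is \eqref{eq:length} for $\ell<\iota$ and follows from $m_\ell\le\sT\le1/\epsilon_\ell$ for $\ell=\iota$. It gives
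\[
\sqrt{\sN\sK m_\ell}\le2\iota\sN\sK/\epsilon_\ell\le26\iota\lambda .
\]
So each of the at most $\iota$ phases contributes $O\big(\iota^2(\sqrt{\sC\sM\sT}+\sqrt{\sC\sN\sT})\big)$, and the theorem follows. \qed

\end{document}
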